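\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{Tight Last-Iterate Rates for SGD on Smooth Convex Losses\\ Beyond I.I.D.\ Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case risk of the last iterate of SGD on $\beta$-smooth convex losses when the samples are unbiased but not i.i.d. For a constant stepsize $\eta$, the bound of \citet{attia} exceeds the average-iterate rate by a factor $T^{\beta\eta/2}$. For i.i.d.\ samples, this factor has since been reduced to a polylogarithm. We show that it is necessary, with exactly this exponent, for independent samples that are unbiased for one fixed objective. It is also necessary, even in linear regression, for conditionally identically distributed samples, the model in which Attia et al.\ proved their bound. More generally, in both models and for every unimodal stepsize schedule bounded away from $2/\beta$, the worst-case excess risk is
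\[
\Theta\Bigl(\frac{A\norm{x_1-x^\star}^2}{S_1}+\frac{(A-1)\sigma_\star^2}{\beta}\Bigr),
\qquad
S_t=\frac1\beta+\sum_{s=t}^{T-1}\eta_s,
\qquad
A=\exp\Bigl(\frac\beta2\sum_{t=1}^{T-1}\frac{\eta_t^2}{S_t}\Bigr),
\]
where $\sigma_\star^2$ is the gradient variance at the optimum. With $\eta=1/\beta$, the rate under interpolation is therefore $\Theta(1/\sqrt T)$, against $\widetilde O(1/T)$ for i.i.d.\ samples. With noise, a run started at the optimum can end with excess risk $\Omega(\sigma_\star^2\sqrt T/\beta)$.
\end{abstract}

\section{Introduction}

This paper concerns the last iterate of stochastic gradient descent (SGD),
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\eta_t\nabla f_t(x_t),\qquad t=1,\dots,T-1,
\end{equation}
where the $f_t\colon\R^d\to\R$ are random, convex and $\beta$-smooth. The noise is controlled only at a minimizer $x^\star$, through $\E\norm{\nabla f_t(x^\star)}^2\le\sigma_\star^2$. The case $\sigma_\star=0$ is the \emph{interpolation regime}. Together with the ``greedy'' stepsize $1/\beta$, it covers the Kaczmarz method and realizable continual regression.

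For a constant stepsize $\eta$, the average of the iterates has excess risk $O(1/(\eta T)+\eta\sigma_\star^2)$. \citet{attia} proved that the last iterate loses at most a further factor of $T^{\beta\eta/2}$, up to a logarithm. This gives the rate $1/\sqrt T$ at the greedy stepsize, and a noise term that \emph{grows} with $T$. They suspected that the $1/\sqrt T$ rate was loose, and for i.i.d.\ samples they were right. \citet{dd-b} obtained $O(1/T)$ for quadratics, and \citet{sk} replaced $T^{\beta\eta/2}$ by $\log^3T$ for all smooth convex losses. The exponent $\beta\eta/2$ thus looks like a by-product of one proof. We ask whether it is more than that:
\begin{center}
\emph{Is there a natural sampling model in which $T^{\beta\eta/2}$ is the true cost of returning the last iterate?}
\end{center}

The proof of Attia et al.\ suggests where to look. To treat sampling with and without replacement at once, they assume only that, given the past, every future sample has the same law as the next one. Such sequences are known in probability as \emph{conditionally identically distributed} (c.i.d.). Their distribution may drift, but only as a martingale. A second candidate is the usual model of stochastic optimization, in which each sample is an unbiased estimate of a fixed objective while its law may change from step to step. This happens, for example, when different steps use different data sources.

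We answer the question positively in both models (Table~\ref{tab:rates}). Neither conditional unbiasedness nor the c.i.d.\ property, nor even the two together, is enough for a rate close to $1/T$ at the greedy stepsize.

\begin{table}[t]
\centering
\caption{\textbf{Worst-case last-iterate rates under interpolation with $\eta=1/\beta$.} The factor $\beta\norm{x_1-x^\star}^2$ is omitted. The risk is the expected loss on the next sample, which is the population risk whenever the samples are unbiased.}
\label{tab:rates}
\vspace{1mm}
\begin{tabular}{llll}
\toprule
\textsc{sampling}&\textsc{losses}&\textsc{reference}&\textsc{rate}\\
\midrule
i.i.d.&quadratic&\citet{dd-b}&$O(1/T)$\\
&convex&\citet{sk}&$O(\log^3T/T)$\\
\midrule
independent, unbiased&quadratic&\citet{dd-a}&$O(T^{-0.751})$\\
&convex&\textbf{Theorems \ref{thm:upper} and \ref{thm:indep}}&$\Theta(1/\sqrt T)$\\
\midrule
c.i.d.&convex&\citet{attia}&$O(1/\sqrt T)$\\
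&quadratic&\textbf{Theorem \ref{thm:cid}}&$\Omega(1/\sqrt T)$\\
\midrule
c.i.d.\ and unbiased&convex&\textbf{Theorem \ref{thm:both}}&$\Omega(1/\sqrt{T\log T})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of contributions}

Our bounds are expressed through the remaining stepsize sums $S_t$ and an \emph{amplification factor} $A$. For $D\ge\norm{x_1-x^\star}$, let
\begin{equation}\label{eq:rate}
S_t=\frac1\beta+\sum_{s=t}^{T-1}\eta_s,
\qquad
A=\exp\Bigl(\frac\beta2\sum_{t=1}^{T-1}\frac{\eta_t^2}{S_t}\Bigr),
\qquad
\cB=\frac{AD^2}{S_1}+\frac{(A-1)\sigma_\star^2}{\beta}.
\end{equation}
For a constant stepsize, $A=\Theta((1+\beta\eta T)^{\beta\eta/2})$.

\begin{enumerate}[label=(\roman*)]
\item We prove an $\Omega(\cB)$ lower bound for \emph{every} schedule in $(0,2/\beta]$, in two settings: well-specified linear regression with c.i.d.\ samples, and independent samples that all have the same expected loss function. In the second setting the bound holds with probability one. Up to a logarithm, the constant-stepsize lower bound under interpolation persists when the samples are both c.i.d.\ and unbiased.

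\item We prove a matching $O(\cB)$ upper bound for every unimodal schedule bounded away from $2/\beta$. This includes constant, polynomial, cosine and linear schedules, with or without warm-up. The proof requires only that the conditional risk is a martingale, which covers both models. For a constant stepsize it also removes the logarithm, and one factor of $1/(2-\beta\eta)$ from each term, in the bound of \citet{attia}.

\item We deduce that in these models the best constant stepsize has rate exactly $\Theta(\log T/T)$ under interpolation. We also show that a linear cooldown over the last $L$ steps reduces the amplification to exactly $\Theta((T/L)^{\beta\eta/2})$.
\end{enumerate}

\paragraph{Open problems.}
For nonincreasing schedules, our bounds on the first term of $\cB$ match up to universal constants, but a factor $1/(2-\beta\max_t\eta_t)$ separates them on the noise term. We do not determine the worst case for schedules that oscillate many times. Our hard instances depend on the horizon and the schedule, and their dimension grows with $T$. The rates in low dimension, or on small datasets, remain open.

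\subsection{Related work}

\paragraph{Last iterates in the low-noise regime.}
The closest work is \citet{attia}. Their Lemma~6 gives the upper bound $O(T^{-1+\beta\eta/2})$ for c.i.d.\ samples under interpolation. \citet{garrigos} independently obtained related i.i.d.\ bounds for $\eta<1/\beta$, and \citet{levinstein} obtained $O(1/T)$ under interpolation with decaying stepsizes. The near-optimal analysis of \citet{sk} deletes a block of samples and uses that the shortened run is distributed as an earlier iterate. Our results show that some property of this kind, beyond unbiasedness, is needed. \citet{dd-a} study independent quadratic losses with a common mean and prove an $O(T^{-0.751})$ rate. Theorems~\ref{thm:cid} and~\ref{thm:indep} show that their improvement over $1/\sqrt T$ extends neither to c.i.d.\ samples nor to convex losses.

\paragraph{Bounded gradients and bounded variance.}
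Sums like $\sum_t\eta_t^2/S_t$ appear in last-iterate bounds under uniformly bounded gradients or variance \citep{zg23,liuzhou,defazio}. \citet{gs} recently found the exact worst case of smooth SGD under bounded variance, and \citet{cr} extended it to proximal SGD. In those results the noise term is linear in the sum, and a constant stepsize loses a logarithm. In ours the sum is exponentiated, and it also multiplies the initial distance. We borrow the idea of spending a fresh direction at each step from this literature \citep{harvey,zg23,gs}. Those constructions do not apply directly here, because our noise must come from smooth convex losses and may have to vanish at $x^\star$.

\paragraph{The Polyak stepsize.}
\citet{zg24} showed that the last iterate of the deterministic subgradient method with Polyak's stepsize has worst-case error $\Theta(T^{-1/4})$. A Kaczmarz step is a Polyak step on an absolute residual, and the square of their rate is $1/\sqrt T$. The noiseless greedy case of Theorem~\ref{thm:cid} is a stochastic counterpart of their result. The additional observation is that a trajectory of this type becomes c.i.d.\ after a random rotation.

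\paragraph{Conditionally identically distributed sequences.}
The notion was developed by \citet{berti}, following \citet{kallenberg}, who showed that an infinite sequence is exchangeable if and only if it is stationary and c.i.d. Examples include P\'olya urns, their randomly reinforced variants and, for finite sequences, sampling without replacement.

\section{Last-iterate rates beyond i.i.d.\ sampling}

\paragraph{Problem setup.}
Fix $T\ge2$ and a filtration $\cF_0\subseteq\dots\subseteq\cF_T$ with $\cF_0$ trivial. Each $f_t=f(\cdot;z_t)$ is an $\cF_t$-measurable convex function on $\R^d$ with integrable values and a $\beta$-Lipschitz gradient. The point $x_1$ and the stepsizes are deterministic. The \emph{conditional risk} is $F_t(x)=\E[f_t(x)\mid\cF_{t-1}]$, and we study
\[
\mathcal R=\E[F_T(x_T)-F_T(x^\star)]=\E[f_T(x_T)-f_T(x^\star)].
\]

\begin{assumption}\label{as:main}
For all $s\le t$ and $x\in\R^d$, we have $\E[f_t(x)\mid\cF_{s-1}]=F_s(x)$. Moreover, there is a point $x^\star$ with $\norm{x_1-x^\star}\le D$ such that $\E[\nabla f_t(x^\star)\mid\cF_{t-1}]=0$ and $\E\norm{\nabla f_t(x^\star)}^2\le\sigma_\star^2$ for all $t$.
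\end{assumption}

The second part says that $x^\star$ minimizes every $F_t$, which is automatic under interpolation. The first part holds in each of the following models.
\begin{itemize}
\item \emph{Unbiased samples:} $F_t=F$ for one deterministic function $F$. Then $\mathcal R=\E[F(x_T)-F(x^\star)]$.
\item \emph{C.i.d.\ samples:} for all $s\le t$, the samples $z_s$ and $z_t$ have the same law given $\cF_{s-1}=\sigma(z_1,\dots,z_{s-1})$.
\end{itemize}

\subsection{Main results}

Throughout, $c$ and $C$ denote positive universal constants, and $S_t$, $A$, $\cB$ are as in \eqref{eq:rate}.

\begin{theorem}[upper bound]\label{thm:upper}
Let $\eta_1,\dots,\eta_{T-1}\in(0,2/\beta)$, with maximum $\eta_{\max}$, and let $U=\prod_{t=1}^{T-2}\max\bigl\{1,\frac{2-\beta\eta_t}{2-\beta\eta_{t+1}}\bigr\}$. Under Assumption~\ref{as:main},
\[
\mathcal R\le CU\Bigl(\frac{AD^2}{S_1}+\frac{(A-1)\sigma_\star^2}{\beta(2-\beta\eta_{\max})}\Bigr).
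\]
\end{theorem}

Nonincreasing schedules have $U=1$. For a unimodal schedule (nondecreasing, then nonincreasing) the product telescopes, and $U\le2/(2-\beta\eta_{\max})$. The next two theorems match this bound in each model.

\begin{theorem}[lower bound for c.i.d.\ linear regression]\label{thm:cid}
Let $D,\sigma_\star\ge0$ and $\eta_1,\dots,\eta_{T-1}\in(0,2/\beta]$. There is a c.i.d.\ sequence $z_t=(u_t,\omega_t)$, where $u_t\in\R^{T+1}$ is a unit vector and $\omega_t$ is a uniform sign independent of $u_t$ and the past, such that the losses
\[
f_t(x)=\tfrac\beta2\bigl(\ip{u_t}{x-x^\star}-\omega_t\sigma_\star/\beta\bigr)^2
\]
satisfy Assumption~\ref{as:main} with $\norm{x_1-x^\star}=D$, and $\mathcal R\ge c\,\cB$.
\end{theorem}

When $\sigma_\star=0$ and $\eta_t=1/\beta$, the algorithm in Theorem~\ref{thm:cid} is the Kaczmarz method on a consistent linear system.

\begin{theorem}[lower bound for independent unbiased samples]\label{thm:indep}
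Let $D,\sigma_\star\ge0$ and $\eta_1,\dots,\eta_{T-1}\in(0,2/\beta]$. There are a dimension $d$, a function $F$ on $\R^d$ with minimizer $x^\star$, a point $x_1$ with $\norm{x_1-x^\star}=D$, and finite families $Z_1,\dots,Z_T$ of convex $\beta$-smooth losses such that:
\begin{enumerate}[label=(\roman*),nosep]
\item the losses in each $Z_t$ average to $F$, and each loss $f$ has $\norm{\nabla f(x^\star)}=\sigma_\star$;
\item for every choice of $f_t\in Z_t$, the iterates \eqref{eq:sgd} satisfy $F(x_T)-F(x^\star)\ge c\,\cB$.
\end{enumerate}
In particular, the bound holds surely when the $f_t$ are drawn independently and uniformly from the $Z_t$.
\end{theorem}

For comparison, take $\eta_t=1/\beta$ and $\sigma_\star=0$. Sampling i.i.d.\ from any one family, or from all of them pooled, gives risk $O(\beta D^2\log^3T/T)$ by \citet[Theorem~1]{sk}. Visiting the families in order gives risk $\Omega(\beta D^2/\sqrt T)$ on the same objective.

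\subsection{Proof outline}

This outline is informal. Complete proofs are in Section~\ref{sec:proofs} and the appendices.

\paragraph{Starting point: a feedback loop.}
Under bounded variance, noise of variance $v$ at step $t$ can add about $v\eta_t^2/(4S_t)$ to the final risk \citep{gs}. For smooth losses, $v$ can be as large as $2\beta$ times the current risk. If both effects can be saturated together, step $t$ multiplies the risk by $1+\beta\eta_t^2/(2S_t)$, and these factors compound to $A$.

\paragraph{Step (i): an upper bound from function values alone.}
Like \citet{zg23} and \citet{attia}, we compare $x_t$ with a moving average of $x^\star$ and the past iterates. Attia et al.\ use that $\nabla f_t(x_s)$ and $\nabla f_s(x_s)$ have the same second moment, which fails for merely unbiased samples. We use a one-parameter family of inequalities in which past iterates enter only through loss values. Propagating the whole family along the run plays the role of their step-dependent Young inequality, and allows varying stepsizes.

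\paragraph{Step (ii): realizing the loop.}
Each sample pushes the iterate in a fresh direction, by an amount proportional to the current residual. All later losses increase along that direction, with slope about $\eta_t/(2S_t)$. A larger slope would make SGD undo the displacement before time $T$. Both lower bounds reduce in this way to one scalar recursion.

\paragraph{Step (iii): making the samples c.i.d.}
We choose the fresh directions as a uniformly random orthonormal basis. Given the past, every future feature vector is then uniform on one and the same sphere.

\paragraph{Step (iv): making the samples unbiased.}
We draw the fresh direction at step $t$ from a block of $N$ coordinates reserved for that step. For large $N$, the expected loss hardly depends on which block is used. After a smoothing that is uniform in $N$, the same holds for its second derivatives, so a small convex correction makes the expected losses exactly equal.

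\section{Extensions and implications}

Let $W$ be the supremum of $\mathcal R$ over all dimensions and all instances satisfying Assumption~\ref{as:main}. By Theorems~\ref{thm:cid} and~\ref{thm:indep}, the two corollaries below remain true if the supremum is restricted to c.i.d.\ linear regression, or to independent unbiased samples.

\subsection{Constant stepsizes}

\begin{corollary}\label{cor:const}
Let $\sigma_\star=0$ and $\eta_t=\gamma/\beta$ with $\gamma\in(0,2)$. Then, with universal constants,
\[
W=\Theta\Bigl(\frac{\beta D^2}{(1+\gamma T)^{1-\gamma/2}}\Bigr),
\qquad
\inf_{\gamma\in(0,2)}W=\Theta\Bigl(\frac{\beta D^2\ln T}{T}\Bigr).
\]
\end{corollary}

\begin{proof}
Here $\ln A=\frac\gamma2\sum_{j=1}^{T-1}\frac{\gamma}{1+\gamma j}$. The sum lies between $\ln\frac{1+\gamma T}{1+\gamma}$ and $\ln(1+\gamma T)$, so $\frac13\le A/(1+\gamma T)^{\gamma/2}\le1$. Since $\beta S_1=\Theta(1+\gamma T)$, the first claim follows. For the second, $\gamma=1/\ln(eT)$ gives the upper bound. Conversely, $(1+\gamma T)^{\gamma/2-1}$ is at least $1/(2\sqrt T)$ if $\gamma\le T^{-1/2}$, and at least $T^{\gamma/4}/(2\gamma T)\ge\ln T/(8T)$ otherwise.
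\end{proof}

Both special cases highlighted in Theorem~1 of \citet{attia}, the greedy rate $1/\sqrt T$ and the tuned rate $\log T/T$, are therefore optimal in the c.i.d.\ model.

\subsection{The length of the cooldown}

\begin{corollary}\label{cor:cool}
Let $\eta_t=\frac\gamma\beta\min\{1,\frac{T-t}{L}\}$, with $\gamma\in(0,2)$ and an integer $1\le L<T$. Then, with constants depending only on $\gamma$,
\[
W=\Theta\Bigl(\Bigl(\frac{\beta D^2}{T}+\frac{\sigma_\star^2}{\beta}\Bigr)\Bigl(\frac TL\Bigr)^{\gamma/2}\Bigr).
\]
\end{corollary}

\begin{proof}
Write $j=T-t$. For $j\le L$ we have $\beta S_t\ge\gamma j^2/(2L)$, so these steps contribute at most $\gamma$ to $\ln A$. For $j>L$ we have $\beta S_t=1+\gamma(j-\frac{L-1}2)$, so these steps contribute $\frac\gamma2\ln(T/L)+O(1)$. Finally, $\beta S_1=\Theta(T)$ and $\ln A\ge\beta\sum_t\eta_t^2/(2S_1)=\Omega(1)$, so $A-1=\Theta(A)$.
\end{proof}

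To recover the $1/T$ rate under interpolation, the cooldown must occupy a constant fraction of the run. The case $L=1$ is a constant stepsize. Taking $D=0$ there shows that SGD started at the optimum can end with excess risk of order $\sigma_\star^2T^{\gamma/2}/\beta$.

\subsection{Samples that are both c.i.d.\ and unbiased}

In Theorem~\ref{thm:cid} the conditional risk drifts, and in Theorem~\ref{thm:indep} the samples have different laws. Excluding both does not change the exponent.

\begin{theorem}\label{thm:both}
Let $D\ge0$ and $\eta_t=\eta\in(0,2/\beta]$. There is a c.i.d.\ sequence of convex $\beta$-smooth losses with a common minimizer $x^\star$, and with $F_t=F$ for all $t$, such that $\norm{x_1-x^\star}=D$ and, surely,
\[
F(x_T)-F(x^\star)\ge c\,\frac{\beta D^2}{T}\Bigl(\frac{T}{\ln T}\Bigr)^{\beta\eta/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:both}.

\section{Proofs}\label{sec:proofs}

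After translating and replacing $(f_t,\eta_t,\sigma_\star)$ by $(f_t/\beta,\beta\eta_t,\sigma_\star/\beta)$, we may assume that $x^\star=0$ and $\beta=1$. We write $\sigma=\sigma_\star$. Note that $S_T=1$ and $S_t=S_{t+1}+\eta_t$.

\subsection{Regret analysis under a martingale risk}

\begin{lemma}\label{lem:basic}
Let $\ell\ge0$ be convex and $1$-smooth, and let $g=\nabla\ell(x)$. For all $y$ and all $\mu\in(0,1]$,
\[
\ip{g}{x-y}\ge\ell(x)+\frac{1-\mu}{2}\norm g^2-\frac{\ell(y)}\mu .
\]
\end{lemma}

\begin{proof}
Let $g'=\nabla\ell(y)$. Convexity and smoothness give $\ip g{x-y}\ge\ell(x)-\ell(y)+\frac12\norm{g-g'}^2$ \citep[Theorem~2.1.5]{nesterov}. By Young's inequality, $\norm{g-g'}^2\ge(1-\mu)\norm g^2-(\frac1\mu-1)\norm{g'}^2$. Finally, $\norm{g'}^2\le2\ell(y)$ because $\ell$ is nonnegative and $1$-smooth.
\end{proof}

Under Assumption~\ref{as:main}, let $\xi_t=\nabla f_t(0)$ and $\ell_t(x)=f_t(x)-f_t(0)-\ip{\xi_t}{x}$, so that $0\le\ell_t(x)\le\frac12\norm x^2$. The iterates are square integrable, since $\norm{\nabla f_t(x)}\le\norm x+\norm{\xi_t}$. Set
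\[
g_t=\nabla\ell_t(x_t),\qquad r_t=\E\,\ell_t(x_t),\qquad G_t=\E\norm{g_t}^2\le2r_t .
\]
For $t\le\tau$ we have $\E[\ell_\tau(x)\mid\cF_{t-1}]=F_t(x)-F_t(0)$, and $x_t$ is $\cF_{t-1}$-measurable. Hence
\begin{equation}\label{eq:mart}
\E\,\ell_\tau(x_t)=r_t\quad(t\le\tau),\qquad\text{and}\qquad\mathcal R=r_T.
\end{equation}
Let $\Lambda_t=1-\eta_t/2$ for $t<T$ and $\Lambda_T=\Lambda_{T-1}$. Let $\kappa_t=\max\{1,\Lambda_t/\Lambda_{t+1}\}$, so that $\prod_{t<T}\kappa_t=U$.

\begin{lemma}\label{lem:family}
Let $\epsilon_1,\dots,\epsilon_{T-1}\in[0,1]$ and $\theta_t=\Lambda_t\epsilon_t$. Define $y_1=0$, $P_1=0$ and
\[
y_{t+1}=(1-\theta_t)y_t+\theta_tx_t,
\qquad
P_{t+1}=\kappa_t\Bigl(1+\frac{\eta_t\epsilon_t}2\Bigr)\bigl((1-\theta_t)P_t+\theta_tr_t\bigr).
\]
Then for all $1\le t\le\tau\le T$ and all $\mu\in(0,1]$,
\[
\E\ip{g_\tau}{x_\tau-y_t}\ge r_\tau+\frac{1-\mu\Lambda_t}{2}G_\tau-\frac{P_t}\mu .
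\]
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=1$, apply Lemma~\ref{lem:basic} to $\ell_\tau$ with $y=0$ and parameter $\mu\Lambda_1$.

For the step, let $\tau\ge t+1$ and $\mu'=\mu/(\kappa_t(1+\eta_t\epsilon_t/2))\in(0,1]$. Lemma~\ref{lem:basic} and \eqref{eq:mart} give
\[
\E\ip{g_\tau}{x_\tau-x_t}\ge r_\tau+\frac{1-\mu'}2G_\tau-\frac{r_t}{\mu'}.
\]
Add $\theta_t$ times this inequality to $1-\theta_t$ times the induction hypothesis with parameter $\mu'$. The last terms combine to $-P_{t+1}/\mu$. The coefficient of $G_\tau$ is at least $(1-\mu\Lambda_{t+1})/2$, because
\[
\mu'\bigl((1-\theta_t)\Lambda_t+\theta_t\bigr)
=\mu'\Lambda_t\Bigl(1+\frac{\eta_t\epsilon_t}2\Bigr)
=\frac{\mu\Lambda_t}{\kappa_t}\le\mu\Lambda_{t+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\alpha_t=\eta_t^2/(2S_t)$ and $A_t=\exp(\sum_{s\le t}\alpha_s)$, so that $A_{T-1}=A$. We apply Lemma~\ref{lem:family} with
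\[
w_t=\frac{\eta_t}{2(S_{t+1}+5)},\qquad
\delta_t=\frac1{4\sqrt{A_t}},\qquad
\epsilon_t=w_t(1-3w_t-\eta_t\delta_t).
\]
Since $w_t\le\frac16$ and $\eta_t\delta_t\le\frac12$, we have $0\le\epsilon_t\le w_t$. Also $\eta_tw_t\le\alpha_t$. Our potential is
\[
V_t=P_t+\frac{\Delta_t}{4(S_t+5)},\qquad\text{where }\Delta_t=\E\norm{x_t-y_t}^2 .
\]

\paragraph{One step.}
Fix $t<T$, and drop the index from $\eta,\Lambda,\theta,\epsilon,\delta,w$. We have
\[
x_{t+1}-y_{t+1}=(1-\theta)(x_t-y_t)-\eta(g_t+\xi_t),
\qquad
\E\ip{\xi_t}{x_t-y_t}=0 .
\]
Lemma~\ref{lem:family} with $\tau=t$ and $\mu=1$ gives $\E\ip{g_t}{x_t-y_t}\ge r_t+\frac\eta4G_t-P_t$. Young's inequality gives $\E\norm{g_t+\xi_t}^2\le(1+\Lambda\delta)G_t+2\sigma^2/(\Lambda\delta)$. Therefore
\begin{align*}
\Delta_{t+1}
&\le(1-\theta)^2\Delta_t+2\eta P_t-2\eta(1-\theta)r_t+\eta^2\Bigl(\frac{1+\theta}2+\Lambda\delta\Bigr)G_t+\frac{2\eta^2\sigma^2}{\Lambda\delta}\\
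&\le(1-\theta)^2\Delta_t+2\eta P_t-2\eta\Lambda(1-2\epsilon-\eta\delta)r_t+\frac{2\eta^2\sigma^2}{\Lambda\delta},
\end{align*}
where the second line uses $G_t\le2r_t$, $\theta=\Lambda\epsilon$ and $1+\eta/2\le2$. The weight of $\Delta_{t+1}$ in $V_{t+1}$ equals $\frac{w}{2\eta}=\frac{1+2w}{4(S_t+5)}$. As $\kappa_t\ge1$, it follows that
\begin{align*}
\frac{V_{t+1}}{\kappa_t}
&\le\Bigl[\Bigl(1+\frac{\eta\epsilon}2\Bigr)(1-\theta)+w\Bigr]P_t
+\bigl[(1+2w)(1-\theta)^2\bigr]\frac{\Delta_t}{4(S_t+5)}\\
&\quad+\Lambda\Bigl[\epsilon\Bigl(1+\frac{\eta\epsilon}2\Bigr)-w(1-2\epsilon-\eta\delta)\Bigr]r_t
+\frac{\eta w\sigma^2}{\Lambda\delta}.
\end{align*}
The third bracket is at most $\epsilon+3w^2+\eta\delta w-w=0$. Since $\theta\ge w-\eta w/2-(w-\epsilon)$, the first bracket is at most $1+\eta w+(w-\epsilon)$, and the second is at most $\exp(\eta w+2(w-\epsilon))$. Using $w-\epsilon=3w^2+\eta\delta w$ and $\eta w\le\alpha_t$, we obtain
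\begin{equation}\label{eq:onestep}
V_{t+1}\le\kappa_t\Bigl(e^{\alpha_t+6w_t^2+2\alpha_t\delta_t}\,V_t+\frac{\alpha_t\sigma^2}{\Lambda_t\delta_t}\Bigr).
\end{equation}

\paragraph{Unrolling.}
From $\eta_t\le2$ and $1+2w_t\le\frac43$ we get $w_t^2\le\frac23\bigl(\frac1{S_{t+1}+5}-\frac1{S_t+5}\bigr)$, so $\sum_t6w_t^2\le\frac23$. Moreover,
\[
\sum_{t<T}\frac{\alpha_t}{\sqrt{A_t}}\le\int_0^{\ln A}e^{-v/2}\,dv=2(1-A^{-1/2}),
\]
so $\sum_t2\alpha_t\delta_t\le1$. With $\Lambda_{\min}=1-\eta_{\max}/2$, inequality \eqref{eq:onestep} now yields
\[
V_T\le e^{5/3}U\Bigl(AV_1+\sum_{t<T}\frac A{A_t}\cdot\frac{4\sqrt{A_t}\,\alpha_t\sigma^2}{\Lambda_{\min}}\Bigr)
\le6U\Bigl(\frac{AD^2}{4S_1}+\frac{8(A-1)\sigma^2}{\Lambda_{\min}}\Bigr).
\]
Finally, Lemma~\ref{lem:family} with $t=\tau=T$ and $\mu=1$ gives
\[
r_T-P_T\le\E\ip{g_T}{x_T-y_T}\le\tfrac14G_T+\Delta_T\le\tfrac12r_T+\Delta_T .
\]
Thus $\mathcal R=r_T\le2P_T+2\Delta_T\le48V_T$, which proves the theorem.\qed

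\subsection{A scalar recursion}

The next lemma chooses the slopes $a_t$ used in Theorems~\ref{thm:cid} and~\ref{thm:indep}.

\begin{lemma}\label{lem:scalar}
Let $D,\sigma\ge0$ and $\eta_1,\dots,\eta_{T-1}\in(0,2]$. There are $a_0,\dots,a_{T-1}\ge0$, with $H_t:=\sum_{s=0}^{t-1}a_s^2\le\frac12$ for all $t\le T$, such that every sequence satisfying
\begin{equation}\label{eq:scalar}
m_1=a_0D,\qquad m_{t+1}\ge(1-\eta_tH_t)m_t+\eta_ta_t(1-H_t)\max\{m_t,\sigma\}\quad(1\le t<T)
\end{equation}
has $m_T\ge c\sqrt{\cB}$.
\end{lemma}

\begin{proof}
It suffices to match each of the two terms of $\cB$ by some choice of slopes, and then to use the choice for the larger term. Sums over $t$ run from $1$ to $T-1$. For any slopes, exchanging the order of summation gives
\begin{equation}\label{eq:swap}
\sum_t\eta_tH_t\le a_0^2S_1+\sum_ta_t^2S_t .
\end{equation}

\emph{The first term.} Take $a_0^2=1/(2S_1)$ and $a_t=\eta_t/(2S_t)\le\frac13$. Then $a_t^2\le\frac12(1/S_{t+1}-1/S_t)$, so $H_t\le1/(2S_t)\le\frac12$ and $\eta_tH_t\le a_t$. Let $\zeta_t=\eta_t(a_t(1-H_t)-H_t)$. Since $-a_t\le\zeta_t\le2a_t$, we have $\zeta_t\ge-\frac13$ and $\sum_t\zeta_t^2\le2$. Furthermore,
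\[
\sum_t\eta_ta_t=\ln A,\qquad
\sum_t\eta_ta_tH_t\le\sum_ta_t^2\le\frac12,\qquad
\sum_t\eta_tH_t\le\frac12+\frac12\ln A,
\]
the last by \eqref{eq:swap}. Hence $\sum_t\zeta_t\ge\frac12\ln A-1$. As $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-\frac12$,
\[
\prod_t(1+\zeta_t)\ge e^{-3}\sqrt A .
\]
By \eqref{eq:scalar}, $m_{t+1}\ge(1+\zeta_t)m_t$, and so $m_T\ge e^{-3}\sqrt{AD^2/(2S_1)}$.

\emph{The second term, when $A\ge e^8$.} Keep the same slopes, and assume $\sigma>0$. Define $\Phi(m)=m$ for $m\ge\sigma$ and $\Phi(m)=\sigma e^{m/\sigma-1}$ for $m<\sigma$. This function is convex, increasing and differentiable, and $\Phi'(m)\max\{m,\sigma\}=\Phi(m)$. By \eqref{eq:scalar}, $m_{t+1}\ge m_t+\zeta_t\max\{m_t,\sigma\}$, so monotonicity and convexity give $\Phi(m_{t+1})\ge(1+\zeta_t)\Phi(m_t)$. Since $\Phi(m_1)\ge\sigma/e$, we get $\Phi(m_T)\ge e^{-4}\sigma\sqrt A\ge\sigma$. Therefore $m_T=\Phi(m_T)\ge e^{-4}\sigma\sqrt A$.

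\emph{The second term, when $A<e^8$.} Take $a_0=0$ and $a_t=\eta_t/(2S_t\sqrt{\ln A})$. Then $\sum_ta_t^2S_t=\frac12$. This gives $H_T\le\frac12$ and, by \eqref{eq:swap}, $\prod_t(1-\eta_tH_t)\ge\frac12$. Unrolling \eqref{eq:scalar},
\[
m_T\ge\frac\sigma4\sum_t\eta_ta_t=\frac\sigma4\sqrt{\ln A}\ge\frac{\sigma}{4e^4}\sqrt{A-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cid}}

\paragraph{The construction.}
Take $a_t$ and $H_t$ from Lemma~\ref{lem:scalar}. Fix a unit vector $e_0\in\R^{T+1}$, and let $(e_1,\dots,e_T)$ be a Haar-random orthonormal basis of $e_0^\perp$. Let $\omega_1,\dots,\omega_T$ be independent uniform signs, independent of the basis. Start from $x_1=De_0$ and $h_1=a_0e_0$, and define
\[
u_t=h_t+\sqrt{1-H_t}\,e_t,\qquad
q_t=\ip{u_t}{x_t}-\sigma\omega_t,\qquad
h_{t+1}=h_t-\sign(q_t)\,a_te_t,
\]
with $\sign(0)=1$. The SGD update is $x_{t+1}=x_t-\eta_tq_tu_t$. By induction, $x_t$ and $h_t$ lie in the span of $e_0,\dots,e_{t-1}$, with $\norm{h_t}^2=H_t$ and $\norm{u_t}=1$.

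Put $\rho_t=\ip{h_t}{x_t}=\ip{u_t}{x_t}$. Then $\rho_1=a_0D$, $q_t=\rho_t-\sigma\omega_t$, and
\begin{equation}\label{eq:rho}
\rho_{t+1}=\rho_t-\eta_tq_t\ip{h_{t+1}}{u_t}
=\rho_t-\eta_tH_tq_t+\eta_ta_t\sqrt{1-H_t}\,|q_t| .
\end{equation}
In particular, all the $\rho_t$ and $q_t$ are functions of the signs alone, and do not depend on the basis.

\paragraph{The sequence is c.i.d.}
Each $e_t$ can be recovered from $u_t$ and the past, so $\cF_t=\sigma(z_1,\dots,z_t)$ is generated by $(e_j,\omega_j)_{j\le t}$. Fix $s\le t$, and condition on $\cF_{s-1}$ and on all the signs. Then $(e_s,\dots,e_T)$ is a Haar-random orthonormal basis of $Y_s=\{e_0,\dots,e_{s-1}\}^\perp$, and
\[
u_t-h_s=-\sum_{j=s}^{t-1}\sign(q_j)\,a_je_j+\sqrt{1-H_t}\,e_t .
\]
The coefficients are fixed by the conditioning, and their squares sum to $(H_t-H_s)+(1-H_t)=1-H_s$. So $u_t-h_s$ is uniform on the sphere of radius $\sqrt{1-H_s}$ in $Y_s$. This law depends neither on $t$ nor on $\omega_s,\dots,\omega_T$.

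Consequently, given $\cF_{s-1}$, the pair $(u_t,\omega_t)$ has the same product law for every $t\ge s$. Also, $\nabla f_t(0)=-\sigma\omega_tu_t$ has norm $\sigma$ and conditional mean zero. Hence Assumption~\ref{as:main} holds.

\paragraph{The risk.}
Given $\cF_{t-1}$, the mean of $q_t$ is $\rho_t$ and the mean of $|q_t|$ is $\max\{|\rho_t|,\sigma\}$. By \eqref{eq:rho}, Jensen's inequality and $\sqrt{1-H_t}\ge1-H_t$, the sequence $m_t=\E\rho_t$ satisfies \eqref{eq:scalar}. Thus $\mathcal R=\frac12\E\rho_T^2\ge\frac12m_T^2$, and Lemma~\ref{lem:scalar} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:indep}}\label{sec:indep}

\paragraph{Ideal losses.}
Let $\cI$ be a finite set with $0\notin\cI$. Let $X_N=(\R^N)^{\{0\}\cup\cI}$, and write $x^{(b)}$ for block $b$ of $x\in X_N$. Fix a finite set $\Pi$ of nonnegative weight vectors that does not depend on $N$, and define
\[
\psi(y)=\max_{\pi\in\Pi}\sum_b\pi_b\norm{y^{(b)}},
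\qquad
\mathcal C=\{(y,v)\in X_N\times\R:\psi(y)+v\le0\},
\qquad
Q=\tfrac12\dist^2(\cdot,\mathcal C).
\]
The set $\mathcal C$ is a closed convex cone. Hence $Q$ is convex, $1$-smooth and positively homogeneous of degree two.

For $b\in\cI$, let $\cE_b$ be the set of the $2N$ signed coordinate vectors of block $b$. For $e\in\cE_b$, define the linear isometry $J_ex=(x-\ip exe,\ip ex)$ and the convex $1$-smooth loss
\[
f^\circ_e(x)=Q(J_ex)+\sigma\ip ex .
\]

\begin{lemma}\label{lem:proj}
Let $x\in X_N$ and $\nabla Q(x,0)=(p,\lambda)$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $\ip py\le\lambda\psi(y)$ for all $y$, and $p$ vanishes on every block on which $x$ vanishes;
\item $\psi(x-p)\le\lambda\le\psi(x)$, and $Q(x,0)\ge\lambda^2/2$;
\item if $x^{(b)}=0$ and $e\in\cE_b$, then $\nabla f_e^\circ(x)=p+(\lambda+\sigma)e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection of $(x,0)$ onto $\mathcal C$ is $(x-p,-\lambda)$, and $(p,\lambda)$ lies in the polar cone of $\mathcal C$. Pairing $(p,\lambda)$ with $(y,-\psi(y))\in\mathcal C$ gives the inequality in (i). The rest of (i) holds because negating a block does not change $Q$.

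For (ii), the first inequality says that $(x-p,-\lambda)\in\mathcal C$. The other two follow from $\lambda\le\norm{(p,\lambda)}=\dist((x,0),\mathcal C)\le\psi(x)$. For (iii), we have $J_ex=(x,0)$ and $\ip ep=0$, so $J_e^\top(p,\lambda)=p+\lambda e$.
\end{proof}

The average of $f_e^\circ$ over $\cE_b$ depends on $b$. The next lemma, proved in Appendix~\ref{app:equal}, removes this dependence at an arbitrarily small cost.

\begin{lemma}\label{lem:equal}
Fix $\cI$, $\Pi$, $D,\sigma\ge0$, a schedule in $(0,2]$, and $\varepsilon>0$. There are $N$, convex $1$-smooth losses $f_e$ on $X_N$ with $\nabla f_e(0)=\sigma e$, and a function $F\ge0$ with $F(0)=0$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\avg_{e\in\cE_b}f_e=F$ for every $b\in\cI$;
\item for any $e_1,\dots,e_{T-1}\in\bigcup_b\cE_b$, let $x_t$ and $x_t^\circ$ be the SGD iterates on $(f_{e_t})$ and on $(f_{e_t}^\circ)$, started at a common point of norm $D$. Then $F(x_T)\ge Q(x_T^\circ,0)-\varepsilon$.
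\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Take $a_t$ and $H_t$ from Lemma~\ref{lem:scalar}. Let $\cI=\{1,\dots,T\}$ and $\psi(y)=\sum_{b=0}^{T-1}a_b\norm{y^{(b)}}$. Let $x_1^\circ$ be a vector of norm $D$ supported on block $0$. Choose any $e_t\in\cE_t$, and put $\rho_t=\psi(x_t^\circ)$ and $(p_t,\lambda_t)=\nabla Q(x_t^\circ,0)$.

By Lemma~\ref{lem:proj} and induction, $x_t^\circ$ and $p_t$ are supported on blocks $0,\dots,t-1$, and
\[
x^\circ_{t+1}=x^\circ_t-\eta_tp_t-\eta_t(\lambda_t+\sigma)e_t .
\]
Part (i) of that lemma gives $\norm{p_t^{(b)}}\le\lambda_ta_b$ for $b<t$, so $\psi(p_t)\le\lambda_tH_t$. Part (ii) then gives $\rho_t-\lambda_tH_t\le\lambda_t\le\rho_t$, and hence $\lambda_t\ge(1-H_t)\rho_t$. Therefore
\[
\rho_{t+1}=\psi(x_t^\circ-\eta_tp_t)+\eta_ta_t(\lambda_t+\sigma)
\ge(1-\eta_tH_t)\rho_t+\eta_ta_t(1-H_t)(\rho_t+\sigma).
\]
So $(\rho_t)$ satisfies \eqref{eq:scalar}. With $c$ from Lemma~\ref{lem:scalar}, we get $Q(x_T^\circ,0)\ge\lambda_T^2/2\ge\rho_T^2/8\ge c^2\cB/8$, for every $N$ and every choice of the $e_t$.

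The theorem is trivial if $\cB=0$. Otherwise, apply Lemma~\ref{lem:equal} with $\varepsilon=c^2\cB/16$, and let $Z_t=(f_e)_{e\in\cE_t}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:equal}}\label{app:equal}

We use the standard fact that a convex function $f$ is $L$-smooth if and only if $\frac L2\norm\cdot^2-f$ is convex. Write $Q_N$ for the function $Q$ on $X_N\times\R$, and fix $\delta\in(0,1)$, to be chosen at the end.

\paragraph{Reduction to blocks of dimension four.}
Membership in $\mathcal C$ depends only on the block norms and the last coordinate. For prescribed block norms of $y$, the distance $\norm{x-y}$ is minimized by aligning each block of $y$ with the corresponding block of $x$. So $Q_N$ is a function of the block norms and the last coordinate, and this function does not depend on $N$.

For $N\ge4$, call a map $\iota\colon X_4\times\R\to X_N\times\R$ a \emph{block embedding} if it acts as a linear isometry $\R^4\to\R^N$ on each block and fixes the last coordinate. Then $Q_N\circ\iota=Q_4$. Any four vectors in $X_N\times\R$ lie in the range of a single block embedding.

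\paragraph{Smoothing.}
Let $Z$ be a random square matrix acting on $X_4\times\R$. We take its density to be smooth, to depend only on the Frobenius norm, and to be supported in the unit Frobenius ball. Set $M=(I+\delta Z)/(1+\delta)$, so that $\norm M\le1$ and $\norm{M-I}\le2\delta$.

Define $\widetilde Q_4(w)=\E\,Q_4(Mw)$. This function is nonnegative, convex, $1$-smooth and positively homogeneous of degree two. Since $\nabla\widetilde Q_4(w)=\E[M^\top\nabla Q_4(Mw)]$,
\begin{equation}\label{eq:gradclose}
\norm{\nabla\widetilde Q_4(w)-\nabla Q_4(w)}\le4\delta\norm w .
\end{equation}
The vector $Zw$ is distributed as $\norm w$ times the first column of $Z$, and that column has a smooth compactly supported density. Hence $\widetilde Q_4$ is $C^\infty$ away from the origin.

The law of $M$ is invariant under orthogonal conjugation, so $\widetilde Q_4$ is again a function of the block norms and the last coordinate. Let $\widetilde Q_N$ be the same function of these quantities on $X_N\times\R$. Then $\widetilde Q_N\circ\iota=\widetilde Q_4$ for every block embedding. Convexity, smoothness and \eqref{eq:gradclose} can each be checked on two vectors at a time, so they hold for $\widetilde Q_N$ as well.

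For $w\ne0$, let $\Gamma(w,v)=\frac{d^2}{ds^2}\widetilde Q_N(w+sv)\big|_{s=0}$. It is unchanged by positive scaling of $w$, and it lies in $[0,1]$ when $\norm v=1$. For $N=4$, compactness makes $\Gamma$ uniformly continuous on pairs of unit vectors. For general $N$, any two such pairs lie in the range of one block embedding. So \emph{the same modulus of continuity is valid for every $N\ge4$}.

\paragraph{Equalizing the means.}
Let $Jx=(x,0)$. Since $\norm{J_ex-Jx}^2=2\ip ex^2$, all unit vectors $x,v\in X_N$ satisfy
\[
\avg_{e\in\cE_b}\bigl(\norm{J_ex-Jx}^2+\norm{J_ev-Jv}^2\bigr)\le\frac4N .
\]
By Markov's inequality, the bound $0\le\Gamma\le1$ and the common modulus of continuity, we can fix $N$ so large that
\[
\avg_{e\in\cE_b}\bigl|\Gamma(J_ex,J_ev)-\Gamma(Jx,Jv)\bigr|\le\delta
\qquad\text{for all $b\in\cI$ and all unit vectors $x,v$.}
\]
Define the correction
\[
\chi_b(x)=\widetilde Q_N(Jx)-\avg_{e\in\cE_b}\widetilde Q_N(J_ex)+\frac\delta2\norm x^2 .
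\]
Along every unit-speed line that avoids the origin, its second derivative lies in $[0,2\delta]$. By continuity, both $\chi_b$ and $\delta\norm\cdot^2-\chi_b$ are convex on all of $X_N$. So $\chi_b$ is convex and $2\delta$-smooth, and $\nabla\chi_b(0)=0$. For $e\in\cE_b$, let
\[
f_e(x)=\frac{\widetilde Q_N(J_ex)+\chi_b(x)}{1+2\delta}+\sigma\ip ex,
\qquad
F(x)=\frac{\widetilde Q_N(Jx)+\frac\delta2\norm x^2}{1+2\delta}.
\]
Each $f_e$ is convex and $1$-smooth, with $\nabla f_e(0)=\sigma e$. Since $\cE_b=-\cE_b$, the linear terms average to zero, and (i) holds.

\paragraph{Comparing the trajectories.}
By \eqref{eq:gradclose} and the smoothness of $\chi_b$,
\[
\norm{\nabla f_e(x)-\nabla f_e^\circ(x)}\le8\delta\norm x,
\qquad
|F(x)-Q_N(x,0)|\le4\delta\norm x^2 .
\]
A gradient step of size at most $2$ on a convex $1$-smooth function is nonexpansive, and each of our steps moves the origin by at most $2\sigma$. Both trajectories therefore stay in the ball of radius $R=D+2\sigma T$, and
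\[
\norm{x_{t+1}-x^\circ_{t+1}}\le\norm{x_t-x_t^\circ}+16\delta R .
\]
As $Q_N(\cdot,0)$ is $R$-Lipschitz on this ball, $F(x_T)\ge Q_N(x_T^\circ,0)-20\delta TR^2$. Choosing $\delta$ with $20\delta TR^2\le\varepsilon$ proves (ii).\qed

\section{Proof of Theorem~\ref{thm:both}}\label{app:both}

We use the losses of Section~\ref{sec:indep} with $\beta=1$ and $\sigma=0$. This time the blocks are visited in a c.i.d.\ order, and the time of each visit is encoded in the relative positions of the blocks.

\paragraph{The sampling scheme.}
Let $\cI=\{0,1\}^T$ and $\cI_1=\cI$. At step $t$, draw $b_t$ uniformly from $\cI_t$, and then draw the sample $e_t$ uniformly from $\cE_{b_t}$. Let $\cI_{t+1}$ consist of the strings in $\cI_t$ whose $t$-th bit differs from that of $b_t$.

The set $\cI_t$ is obtained by fixing the first $t-1$ bits. Given $\cF_{t-1}$, the set $\cI_{t+1}$ is equally likely to be either of its two halves according to bit $t$. So the uniform distribution on $\cI_t$ is a martingale, which means that $(e_t)$ is c.i.d. For the losses of Lemma~\ref{lem:equal}, we also have $F_t=F$ for every $t$.

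Call a sequence $(b'_1,\dots,b'_T)$ in $\cI$ \emph{nested} if, for all $s<t$, the strings $b'_s$ and $b'_t$ first differ at position $s$. The sampled sequence is always nested.

For any nested $b'$, there are at most two pairs $(s,j)$ with $b_s=b'_j$ and $s\ne j$. To see this, consider three matches $b_{s_i}=b'_{j_i}$ with $s_1<s_2<s_3$. Comparing first differences gives $\min\{j_1,j_2\}=s_1=\min\{j_1,j_3\}$. As $j_2\ne j_3$, this forces $j_1=s_1$. So only the two matches with the largest $s$ can have $s\neq j$.

\paragraph{The seminorm.}
Let $K=2+\ln T$ and $k_t=T-t+K$. Let $a_0^2=1/(4k_1)$ and $a_t=1/(2k_t)$ for $1\le t\le T$. By induction, $H_t=\sum_{s=0}^{t-1}a_s^2\le1/(4k_t)$. Define
\[
\psi_{b'}(y)=a_0\norm{y^{(0)}}+\sum_{t=1}^Ta_t\norm{y^{(b'_t)}},
\qquad
\psi=\max_{b'\text{ nested}}\psi_{b'} .
\]
Start the ideal trajectory at a vector of norm $D$ in block $0$. Put $\rho_t=\psi_b(x_t^\circ)$, where $b$ is the sampled sequence, and $(p_t,\lambda_t)=\nabla Q(x_t^\circ,0)$. The $b_t$ are distinct, so by Lemma~\ref{lem:proj} both $x_t^\circ$ and $p_t$ are supported on blocks $0,b_1,\dots,b_{t-1}$.

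We can write $\psi_b(p_t)=\ip{p_t}y$, where $y$ has norms $a_0,\dots,a_{t-1}$ on these blocks and vanishes elsewhere. Each mismatched pair contributes at most $a_Ta_t$ to $\psi_{b'}(y)$, so
\[
\psi(y)\le H_t+2a_Ta_t\le H'_t:=\frac{1+2/K}{4k_t}.
\]
Lemma~\ref{lem:proj} now gives $\psi_b(p_t)\le\lambda_tH_t'$ and $\lambda_t\ge\psi_b(x_t^\circ-p_t)\ge\rho_t-\lambda_tH'_t$. Hence $\lambda_t\ge(1-H'_t)\rho_t$.

\paragraph{Growth.}
Since $H'_t\le a_t\le\frac14$,
\[
\rho_{t+1}\ge\rho_t+\eta\lambda_t(a_t-H'_t)
\ge\Bigl(1+\frac{\eta(1-H'_t)(1-2/K)}{4k_t}\Bigr)\rho_t .
\]
The logarithm of the last factor is at least $\frac\eta{4k_t}-\frac1{Kk_t}-\frac1{k_t^2}$. Moreover,
\[
\ln\frac{T+K}{1+K}\le\sum_{t<T}\frac1{k_t}\le K,
\qquad
\sum_{t<T}\frac1{k_t^2}\le\frac12 .
\]
Since $\rho_1^2=D^2/(4k_1)$, $k_1\le3T$ and $1+K\le6\ln T$, it follows that
\[
Q(x_T^\circ,0)\ge\frac{\rho_T^2}8
\ge\frac{e^{-3}D^2}{32k_1}\Bigl(\frac{T+K}{1+K}\Bigr)^{\eta/2}
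\ge c\,\frac{D^2}T\Bigl(\frac T{\ln T}\Bigr)^{\eta/2}.
\]
This holds for every $N$ and every realization of the samples. The case $D=0$ is trivial. Otherwise, Lemma~\ref{lem:equal}, with $\varepsilon$ equal to half of the right-hand side, completes the proof.\qed

\end{document}
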